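# Multi-class SVMs: Computational Limits of Data-Dependent Generalization Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The data-dependent bounds of Lei, Dogan, Binder and Kloft for $\ell_p$-norm multi-class SVMs are easily computed upper estimates of a Rademacher complexity. We study how much closer to this complexity any polynomial-time bound can come. For $c$ classes, the margin loss and every $p\in[1,2]$, we prove that it cannot be approximated within a factor $c^{1/2-\varepsilon}$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under the same assumption, every efficiently computable uniform generalization bound is nearly as large as the known norm bound on some distributions where the Rademacher bound is about $\sqrt c$ times smaller. For the Crammer–Singer class of radius $\Lambda$, the norm bound has approximation ratio $\Lambda$ up to logarithms, and we show that this exponent is optimal. The proof rests on a multiplicative stability inequality for the Gaussian measure of polyhedra. We also give a polynomial-time bound that is within $c^{3/2}$ times a polylogarithmic factor of the Rademacher bound on every sample, so the obstacle is the number of classes.

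## 1 Introduction

Classifiers with many thousands of classes call for generalization bounds that grow slowly with the class size $c$. Data-dependent bounds are attractive here for two reasons: they can be evaluated on the training sample, and they can be small when the distribution is benign.

The early Rademacher bounds for multi-class classification were quadratic in $c$ [3]. Lei, Dogan, Binder and Kloft [1] used a Gaussian comparison to exploit the coupling between classes. For weights in an $\ell_{2,p}$ ball of radius $\Lambda$ and $n$ inputs in the unit ball, they obtained $O(\Lambda\log c/\sqrt n)$ when $p$ is close to $1$. Lei, Dogan, Zhou and Kloft [2] later obtained $O(\Lambda\log^{3/2}(nc)/\sqrt n)$ for all $p\le2$. We call this the *norm bound*.

These bounds see the sample only through the norms of the inputs. The Rademacher complexity from which they are derived also depends on the geometry and the labels, and it can be far smaller. One may hope that a finer analysis would recover this gain with a bound that can still be computed.

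We show that this is impossible in general, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. It is NP-hard to distinguish distributions on which the norm bound is nearly attained from distributions on which it is too large by a factor of about $\sqrt c$. The reduction hides a large-margin classifier in the data. When no classifier is hidden, every linear classifier has accuracy at most $7/c$. Proving this requires control of decision regions of probability about $1/c$ up to a constant *factor*, which a new structural lemma provides.

With few classes the situation is different. We give an algorithm that, for bounded $c$, matches the Rademacher bound up to logarithmic factors on every sample and at every radius.

Section 2 states the lower bounds and compares them with earlier work. Section 3 gives the algorithm, and Section 4 concludes. All proofs are in the Supplementary Material.

## 2 Theory

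### 2.1 Problem Setting

Inputs lie in the unit ball of $\mathbb R^d$ and labels in a set $\mathcal Y$ of size $c\ge2$. The sample $S=((x_i,y_i))_{i\le n}$ is drawn independently from a distribution $P$. A classifier $\mathbf w=(\mathbf w_j)_{j\in\mathcal Y}$ has margin and risk

$$\rho_{\mathbf w}(x,y)=\langle \mathbf w_y,x\rangle-\max_{j\ne y}\langle \mathbf w_j,x\rangle,\qquad R(\mathbf w)=P(\rho_{\mathbf w}\le0).$$

Its accuracy is $1-R(\mathbf w)$. As in [1], the hypothesis space is

$$H_{p,\Lambda}=\Big\{\mathbf w:\ \|\mathbf w\|_{2,p}=\Big(\sum_j\|\mathbf w_j\|^p\Big)^{1/p}\le\Lambda\Big\},\qquad 1\le p\le2 .$$

The case $p=2$ is the Crammer–Singer class. We use the margin loss $\ell(t)=\min\{1,(1-t)_+\}$, with the margin parameter absorbed into $\Lambda\ge1$. Algorithms receive $c$, $\Lambda$ and a sample with rational coordinates.

### 2.2 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\gamma_m$ for the standard Gaussian measure on $\mathbb R^m$, and $\mathcal L=\log(2nc\Lambda)$. The letter $C$ denotes absolute constants. With independent random signs $\sigma_i$, put

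$$\mathfrak R_S=\frac1n\,\mathbb E_\sigma\sup_{\mathbf w\in H_{p,\Lambda}}\sum_{i=1}^n\sigma_i\,\ell(\rho_{\mathbf w}(x_i,y_i)),$$

$$\Delta_P(S)=\sup_{\mathbf w\in H_{p,\Lambda}}\Big[R(\mathbf w)-\frac1n\sum_{i=1}^n\ell(\rho_{\mathbf w}(x_i,y_i))\Big].$$

The analyses in [1, 2] start from the standard Rademacher bound [3, 4]: with probability at least $1-\delta$,

$$\Delta_P(S)\le2\,\mathfrak R_S+3\sqrt{\frac{\log(2/\delta)}{2n}}.\tag{1}$$

**Definition 1 (Approximation ratio).** A possibly randomized algorithm has ratio $A$ if, on every input and with probability at least $0.9$, its output $B$ satisfies $\mathfrak R_S\le B\le A(\mathfrak R_S+n^{-1/2})$.

The term $n^{-1/2}$ is already present in (1). Allowing it only strengthens a hardness result.

**Definition 2 (Valid bound).** A possibly randomized algorithm is a valid bound if, for all $P,n,c,\Lambda$, its output satisfies $B\ge\Delta_P(S)$ with probability at least $0.9$.

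A valid bound need not be derived from a Rademacher complexity.

### 2.3 Main Results

We begin with the structural result. Suppose that the facets of a polyhedron are moved, and that on any $r+1$ of them the movement agrees with a short translation. Then the Gaussian measure drops by at most a constant factor, even when it is much smaller than the length of these translations.

**Lemma 3 (Structural result on Gaussian polyhedra).** Let $r\ge1$ be an integer, $\alpha\in(0,1)$, and $R_0^2=2m+4\log(2/\alpha)$. For a finite set of indices $f$, let

$$Q=\{g\in\mathbb R^m:\langle u_f,g\rangle<b_f\ \ \forall f\},\qquad Q'=\{g\in\mathbb R^m:\langle u_f,g\rangle<b_f+\delta_f\ \ \forall f\}.$$

Suppose that $0\le\kappa\le(\alpha/2)^{1/r}/(10mR_0^2)$ and that

$$\Big|\sum_f\lambda_f\delta_f\Big|\le\kappa\Big\|\sum_f\lambda_fu_f\Big\|\quad\text{for all $\lambda$ with at most $r+1$ nonzero entries.}\tag{2}$$

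If $\gamma_m(Q)\ge\alpha$, then $\gamma_m(Q')\ge\gamma_m(Q)/4$.

The lemma is proved in Supplementary Material A. The next theorem and its corollaries are proved in Supplementary Material B.

**Theorem 4 (Hardness of detecting slack in the norm bound).** Fix $p\in[1,2]$, $\varepsilon\in(0,1/4)$ and an integer $b\ge6$. A polynomial-time algorithm maps each Boolean formula $\varphi$ to integers $c,d,\Lambda$ and a sampling circuit for a distribution $P$, where

$$|\varphi|\le c\le\mathrm{poly}(|\varphi|),\qquad c^{1/p}\le\Lambda\le c^{1/p+\varepsilon},$$

such that the following holds for $n=c^b$.

**(a)** If $\varphi$ is satisfiable, some $\mathbf w\in H_{p,\Lambda}$ has $P(\rho_{\mathbf w}\ge1)\ge c^{-\varepsilon}$. With probability at least $0.99$,

$$\min\{\mathfrak R_S,\ \Delta_P(S)\}\ \ge\ c^{-\varepsilon}\,\frac{\Lambda}{\sqrt n}.$$

**(b)** If $\varphi$ is unsatisfiable, every $\mathbf w$, of any norm, has accuracy at most $7/c$. With probability at least $0.99$, every $\mathbf w$ has training accuracy at most $8/c$, and

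$$\mathfrak R_S\ \le\ \frac{C\mathcal L^{3/2}}{\sqrt c}\cdot\frac{\Lambda}{\sqrt n}.$$

**Corollary 5 (Inapproximability of the Rademacher complexity).** Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Fix $p\in[1,2]$, $\eta\in(0,1/2)$ and $a\ge0$. No polynomial-time algorithm has ratio $O(c^{1/2-\eta}\mathcal L^a)$, and none has ratio $O(\Lambda^{p/2-\eta}\mathcal L^a)$.

**Remark 6.** The norm bound has ratio $O(\Lambda\mathcal L^{3/2})$. For the Crammer–Singer class, the best exponent of $\Lambda$ attainable in polynomial time is therefore exactly $1$. Reading the labels and the whole Gram matrix does not improve it.

**Corollary 7 (Limit on all efficient uniform bounds).** Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and fix $p,\varepsilon,b$ as in Theorem 4. For every polynomial-time valid bound there are instances $(P,c,\Lambda)$ with arbitrarily large $c$ such that, for $n=c^b$ and with probability at least $3/4$,

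$$B\ge c^{-\varepsilon}\frac{\Lambda}{\sqrt n}\qquad\text{although}\qquad\mathfrak R_S+\frac1{\sqrt n}\le\frac{C\mathcal L^{3/2}}{\sqrt c}\cdot\frac\Lambda{\sqrt n}.$$

**Remark 8.** Theorem 4 also shows that the best training accuracy of a linear $c$-class classifier cannot be approximated within $c^{1-\eta}$ for any fixed $\eta>0$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. A Gaussian random classifier achieves the factor $c$ in expectation, so this exponent is optimal too.

**Remark 9.** Corollary 5 remains true on samples that admit $99\%$ training accuracy. Append $99n$ copies of one example whose input is a new coordinate vector. This changes the unnormalized complexity by at most $\sqrt{99n}$. On the other hand, our results concern the margin loss and bounds that are uniform over $H_{p,\Lambda}$. They make no claim about the hinge loss, or about complexity terms that depend on the returned classifier.

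### 2.4 Comparison with the State of the Art

**Related work on multi-class bounds.** The structural lemma of [1] was extended to vector contraction inequalities by Maurer [5] and by Foster and Rakhlin [6]. Lower bounds for multi-class margin classes and for maxima of function classes appear in [7, 8]. Such lower bounds exhibit samples on which the complexity is large. They leave open whether a computable bound can be small whenever the complexity is small. Corollaries 5 and 7 rule this out.

**Related work on computational hardness.** Evaluating the supremum in a Rademacher average for a given sign vector is a form of empirical risk minimization; see [9]. Hardness of that problem does not imply hardness of approximating the average. Indeed, risk minimization is hard already for two classes, where Theorem 10 below approximates the average well. Kothari and Livni [10] relate efficient learning to a computational analogue of Rademacher complexity. We know of no earlier polynomial inapproximability result for the empirical Rademacher complexity of linear classifiers.

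For two classes, it is NP-hard to distinguish accuracy near $1$ from accuracy near $1/2$ [11, 12]. Khot and Saket [13] proved a related result against functions of constantly many halfspaces. Statistical query lower bounds for multi-class linear classification are given in [14]. We borrow the use of gap set cover from Arora, Babai, Stern and Sweedyk [15], and masking a label by large random combinations of constraints is in the spirit of [11].

The new step is soundness $O(1/c)$ against polynomially many classes while the noise exceeds the signal by only $c^{\varepsilon}$. The small noise is what lets case (a) nearly attain the norm bound. Nazarov's surface area inequality [16] controls the movement of facets with an *additive* error. Here that error would be far larger than $1/c$, which is why we need Lemma 3.

## 3 Algorithms

We now show that a polynomial loss in $\Lambda$ is necessary only when there are many classes.

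**Theorem 10 (A bound adapted to every sample).** For every $p\in[1,2]$ there is a deterministic polynomial-time algorithm whose output satisfies, on every sample,

$$\mathfrak R_S\le B\le C\,c^{3/2}\mathcal L^4\,(\mathfrak R_S+n^{-1/2}).$$

The algorithm tests a guess $t\ge\sqrt n$ for the unnormalized complexity. It repeatedly shrinks directions in which the normalized inputs concentrate. If half of the inputs become short, they lie near a subspace of small dimension and contribute little. Otherwise they are well spread, which certifies a large complexity. Rescaling and peeling of this kind come from work on radial isotropic position [17, 18, 19]. We use a version that is regularized at the scale of the margin.

**Algorithm 1: Test$(t)$.** Start with $I=\{1,\dots,n\}$. While $m:=|I|>t$, do the following.

1. Set $h=t^2/m$, $\tau=m/h$ and $A=\mathrm{Id}$. For the current matrix $A$, define
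$$z_i=\frac{\Lambda Ax_i}{\sqrt h},\qquad u_i=\frac{z_i}{\sqrt{1+\|z_i\|^2}},\qquad\Sigma=\sum_{i\in I}u_iu_i^\top .$$
2. While $\|\Sigma\|>2\tau$, find a unit vector $v$ with $v^\top\Sigma v\ge\tau$, and replace $A$ by $(\mathrm{Id}-\frac12vv^\top)A$.
3. Let $I'=\{i\in I:\|z_i\|\le1\}$. If $|I'|<m/2$, **reject**. Otherwise remove $I'$ from $I$.

**Accept** once $|I|\le t$.

Let $t$ be the smallest accepted power of two that is at least $\sqrt n$. It exists because every $t\ge n$ is accepted. The output is $B=\lceil C\sqrt c\,\mathcal L^3t\rceil/n$, for a suitable absolute constant $C$. The analysis is in Supplementary Material C.

## 4 Conclusion

With many classes, the Rademacher complexity of an $\ell_p$-norm SVM carries information that no polynomial-time bound can extract, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The unavoidable loss is at least $c^{1/2-\eta}$ for every $\eta>0$. For the Crammer–Singer class, the norm bound already has the optimal approximation exponent in $\Lambda$.

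Two gaps remain. The best exponent of $c$, with only logarithmic dependence on $\Lambda$, lies between $1/2$ and $3/2$. For $p<2$, the best exponent of $\Lambda$ lies between $p/2$ and $1$.

# Supplementary Material

Put $\psi(t)=1-\ell(t)=\min\{1,t_+\}$. For $I\subseteq\{1,\dots,n\}$, let

$$\mathfrak r(I)=\mathbb E_\sigma\sup_{\mathbf w\in H_{p,\Lambda}}\sum_{i\in I}\sigma_i\,\psi(\rho_{\mathbf w}(x_i,y_i)).$$

By symmetry of the signs, $\mathfrak r(\{1,\dots,n\})=n\mathfrak R_S$. The function $\mathfrak r$ is subadditive over disjoint unions. By Jensen's inequality it is nondecreasing in $I$.

We use two standard facts.

- For $g\sim\gamma_m$, we have $\Pr(\|g\|\ge t)\le2^{m/2}e^{-t^2/4}$.
- Thresholding $N$ affine functions on a space of dimension $k$ gives at most $(N+1)^k$ patterns, by Sauer's lemma.

## A Proofs of the Structural Results

### A.1 Proof of Lemma 3

If $u_f=0$, then $b_f>0$ because $Q$ is nonempty, and $\delta_f=0$ by (2). Discard these indices.

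**Centering.** Let $Q_0=Q\cap\{\|g\|<R_0\}$. The Gaussian tail bound gives

$$\gamma_m(Q_0)\ge\gamma_m(Q)-\alpha/2\ge\gamma_m(Q)/2\ge\alpha/2.$$

Let $z\in Q_0$ be the centroid of $Q_0$ for Lebesgue measure. Divide each triple $(u_f,b_f,\delta_f)$ by $b_f-\langle u_f,z\rangle>0$. This preserves (2). The sets $Q$ and $Q'$ are now defined by $\langle u_f,g-z\rangle<1$ and $\langle u_f,g-z\rangle<1+\delta_f$, respectively.

The classical centroid inclusion $-(Q_0-z)\subseteq m(Q_0-z)$ gives

$$-m\le\langle u_f,g-z\rangle<1\qquad\text{for all }g\in Q_0\text{ and all }f.\tag{3}$$

**Choosing $r$ facets.** Choose $f_1,f_2,\dots$ greedily, so that $u_{f_i}$ has the largest distance $\beta_i$ from the span of the earlier choices. Stop after $r$ choices, or earlier if all distances are zero. Let $U$ be the span of the chosen vectors. We claim that

$$\operatorname{dist}(u_f,U)\le m(2/\alpha)^{1/r}\qquad\text{for all }f.\tag{4}$$

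This is clear if we stopped early. Otherwise $\beta_1\ge\dots\ge\beta_r\ge\operatorname{dist}(u_f,U)$. Expose the coordinates of $g$ in the Gram–Schmidt basis of $u_{f_1},\dots,u_{f_r}$. Given the earlier coordinates, (3) confines the $i$-th one to an interval of length $(m+1)/\beta_i$. Such an interval has Gaussian measure at most $m/\beta_i$. Hence $\alpha/2\le(m/\beta_r)^r$, which proves (4).

**Translating and shrinking.** By (2), the linear functional on $U$ that sends $u_{f_i}$ to $\delta_{f_i}$ has norm at most $\kappa$. Represent it by $v\in U$, so that $\|v\|\le\kappa$.

For any $f$, write the orthogonal projection of $u_f$ on $U$ as $\sum_i\lambda_iu_{f_i}$. Then (2) and (4) give

$$|\delta_f-\langle u_f,v\rangle|=\Big|\delta_f-\sum_i\lambda_i\delta_{f_i}\Big|\le\kappa\operatorname{dist}(u_f,U)\le\eta:=\frac1{10R_0^2}.$$

Define $\Phi(g)=z+(1-\eta)(g-z)+v$. For $g\in Q_0$,

$$\langle u_f,\Phi(g)-z\rangle<(1-\eta)+\delta_f+\eta=1+\delta_f.$$

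Thus $\Phi(Q_0)\subseteq Q'$.

Since $\kappa\le\eta$, we have $\|\Phi(g)-g\|\le3\eta R_0$ on $Q_0$. Therefore $\|\Phi(g)\|^2\le\|g\|^2+0.7$ there. The Jacobian of $\Phi$ is $(1-\eta)^m\ge0.95$. It follows that

$$\gamma_m(Q')\ge0.95\,e^{-0.35}\,\gamma_m(Q_0)\ge\gamma_m(Q)/4.\qquad\blacksquare$$

### A.2 A Covering Estimate

The next lemma adapts the $\ell_\infty$ covering argument of [2] to account for the number of correctly classified examples.

**Lemma A.1.** Let $V$ be a subspace of dimension $k$ with $\operatorname{dist}(x_i,V)\le\delta$ for all $i\in I$. Suppose that no $\mathbf w$ has positive margin on more than $s\ge1$ examples of $I$. Then

$$\mathfrak r(I)\le C\mathcal L^{3/2}\sqrt{s\,(1+ck+\Lambda^2\delta^2)}.$$

*Proof.* Put $E=1+ck+\Lambda^2\delta^2$. Note that $H_{p,\Lambda}\subseteq H_{2,\Lambda}$, which is a Euclidean ball. Let $0<\zeta\le1$, and split each $\mathbf w_j$ along $V$ and $V^\perp$.

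The components in $V$ can be covered by $(C\Lambda/\zeta)^{ck}$ sets of Euclidean diameter $\zeta/4$.

For the other components we use a consequence of the dual Sudakov inequality [20, Section 3.3]. Given $q$ linear functionals of norm at most $\delta$, a Euclidean ball of radius $\Lambda$ can be covered by $\exp(C\Lambda^2\delta^2\zeta^{-2}\log(2q))$ sets on which each functional varies by at most $\zeta/4$. We apply this to the at most $nc$ functionals that give the $V^\perp$ part of the scores.

Thus $H_{p,\Lambda}$ splits into at most $\exp(CE\mathcal L/\zeta^2)$ cells on which every $\psi(\rho_{\mathbf w}(x_i,y_i))$, $i\in I$, varies by at most $\zeta$. Choose a representative in each cell. Chain over $\zeta=2^{-a}$ for $0\le a\le\lceil\log_2n\rceil$, starting from $\mathbf w=0$ at level $0$.

A link at level $a$ has at most $2s$ nonzero entries, each of size at most $3\cdot2^{-a}$. There are at most $\exp(CE\mathcal L4^a)$ such links. By the maximal inequality for finitely many Rademacher sums, each level contributes at most $C\sqrt{sE\mathcal L}$. There are $O(\mathcal L)$ levels, and the final remainder contributes at most $1$. $\blacksquare$

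## B Proofs of the Lower Bounds

### B.1 The Reduction

We use the hardness of gap set cover from [21], in the exact-cover form stated in [15].

**Lemma B.1 ([21, 15]).** For every constant $K>1$, a polynomial-time algorithm maps a formula $\varphi$ to a set system and an integer $k\ge1$ with the following properties. If $\varphi$ is satisfiable, some $k$ sets cover every element exactly once. Otherwise every cover has at least $Kk$ sets.

Fix $D=\lceil(b+11)/\varepsilon\rceil$ and $K=(D+3)^2$. By repeating elements and adding empty sets, assume that there are $N$ elements and $N$ sets. Here $N\ge\max\{|\varphi|,k\}$ is a power of two that is sufficiently large in terms of $b$ and $D$.

Let $a_e\in\{0,1\}^N$ indicate the sets containing element $e$. An exact cover is a vector $s\in\{0,1\}^N$ with $\langle a_e,s\rangle=1$ for all $e$. Set

$$\mathcal Y=\{1,\dots,N\}^D,\qquad c=N^D,\qquad M=N^{b+4},\qquad F=N^{2\lceil D/p\rceil},\qquad\Lambda=N^{b+10}\sqrt F .$$

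Then $c\le F\le c^2$ and $N^{b+11}\le c^\varepsilon$. In particular $c^{1/p}\le\Lambda\le c^{1/p+\varepsilon}$. Choose a dyadic number $\nu$ with $O(\log N)$ bits such that

$$\theta:=(1-\nu)^k\in\Big[\frac1{2N},\frac1N\Big].$$

Draw the following independently:

- a uniform label $y\in\mathcal Y$;
- a uniform *tag* $\iota\in\{1,\dots,F\}$;
- a set $T\subseteq\{1,\dots,N\}$ that contains each index independently with probability $\nu$;
- a standard Gaussian vector $g=(g_{l,e},g'_{l,i})\in\mathbb R^m$, where $m=2DN$.

With $\mathbf e_i$ denoting coordinate vectors, define for $l=1,\dots,D$

$$x^l=y_la_1+M\sum_{e=1}^Ng_{l,e}(a_e-a_1)+M\sum_{i\in T}g'_{l,i}\mathbf e_i\in\mathbb R^N,$$

and put

$$x(y,\iota,T,g)=\Big(\frac{(1,x^1,\dots,x^D)}{6MN^2},\ \frac{\mathbf e_\iota}2\Big)\in\mathbb R^d,\qquad d=1+DN+F\le2c^2.$$

If $\|g\|\le N$, then $\|(1,x^1,\dots,x^D)\|\le1+\sqrt DN^{3/2}+2MN^2\le3MN^2$. In that case $\|x\|\le1$.

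**Finite precision.** Let $\zeta=1/(cn)$. In polynomial time we can sample a rational vector $\hat g$ with $\|\hat g\|\le N$, coupled to $g$ so that $\Pr(\|\hat g-g\|>\zeta)\le\zeta$. To do so, approximate each coordinate and output zero if the resulting norm exceeds $N$.

We define $P$ as the law of $(x(y,\iota,T,\hat g),y)$.

A standard Gaussian vector lies within distance $\zeta$ of a given hyperplane with probability at most $\zeta$. So every polyhedron $Q$ defined by at most $c-1$ inequalities satisfies

$$\Pr(\hat g\in Q)\le\gamma_m(Q)+1/n.\tag{5}$$

### B.2 Proof of Theorem 4(b)

Assume that every cover has at least $Kk$ sets. For $v\in\mathbb R^N$, put

$$\omega_T(v)^2=\sum_{e=1}^N\langle v,a_e-a_1\rangle^2+\sum_{i\in T}v_i^2 .$$

**Step 1: noise on a fixed subspace.** Let $U\subseteq\mathbb R^N$ be a fixed subspace of dimension at most $D+1$. We claim that, except with probability $(N+1)^{D+1}N^{-K}$ over $T$,

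$$|\langle v,a_1\rangle|\le2N\,\omega_T(v)\qquad\text{for all }v\in U.\tag{6}$$

Suppose (6) fails. After scaling, some $v\in U$ has $\langle v,a_1\rangle=1$ and $\omega_T(v)<1/(2N)$. Then $\langle v,a_e\rangle>1/2$ for every $e$. Hence $\{i:v_i\ge1/(2N)\}$ is a cover, and it is disjoint from $T$.

As $v$ ranges over $U$, at most $(N+1)^{D+1}$ sets of this form occur. A fixed cover misses $T$ with probability at most $\theta^K\le N^{-K}$. The claim follows by a union bound.

Now fix any classifier $\mathbf w$. Write $\mathbf w_j^l\in\mathbb R^N$ for the part of $\mathbf w_j$ that acts on block $l$. Call $T$ *good* if (6) holds for all the spaces

$$\operatorname{span}\{\mathbf w^l_{j_1}-\mathbf w^l_y,\ \dots,\ \mathbf w^l_{j_{D+1}}-\mathbf w^l_y\},\qquad l\le D,\quad y,j_1,\dots,j_{D+1}\in\mathcal Y .$$

By the choice of $K$,

$$\Pr(T\text{ is not good})\le D\,c^{D+2}(N+1)^{D+1}N^{-K}\le1/c.$$

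**Step 2: removing the label from the input.** Fix a good $T$ and a tag $\iota$. The formula for $x$ also makes sense with the zero vector in place of $y$. Define

$$Q_y=\{g:\rho_{\mathbf w}(x(y,\iota,T,g),y)>0\},\qquad Q'_y=\{g:\rho_{\mathbf w}(x(0,\iota,T,g),y)>0\}.$$

The sets $Q'_y$ are pairwise disjoint, because an input has at most one label with positive margin.

The pair $Q_y,Q'_y$ has the form required in Lemma 3, with one inequality for each $j\ne y$. The vector $u_j$ is the gradient in $g$ of $\langle\mathbf w_j-\mathbf w_y,x\rangle$, and

$$\delta_j=\frac1{6MN^2}\sum_{l=1}^Dy_l\,\langle\mathbf w_j^l-\mathbf w_y^l,a_1\rangle .$$

Let $\lambda$ have at most $D+1$ nonzero entries, and put $v^l=\sum_j\lambda_j(\mathbf w^l_j-\mathbf w^l_y)$. Then

$$\Big\|\sum_j\lambda_ju_j\Big\|=\frac M{6MN^2}\Big(\sum_l\omega_T(v^l)^2\Big)^{1/2}.$$

By (6) and $y_l\le N$,

$$\Big|\sum_j\lambda_j\delta_j\Big|\le\frac{2N^2}{6MN^2}\sum_l\omega_T(v^l).$$

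By Cauchy–Schwarz, (2) holds with $r=D$ and $\kappa=2\sqrt DN^2/M$.

Take $\alpha=1/c$. Then $(\alpha/2)^{1/r}\ge1/(2N)$ and $R_0^2\le8DN$. Lemma 3 therefore applies once $\kappa\le1/(320D^2N^3)$, which holds for large $N$. Treating the case $\gamma_m(Q_y)<\alpha$ separately, we get

$$\gamma_m(Q_y)\le1/c+4\gamma_m(Q'_y).$$

Averaging over $y$ and using disjointness gives $c^{-1}\sum_y\gamma_m(Q_y)\le5/c$. Add the probability that $T$ is not good and the error in (5). The accuracy of $\mathbf w$ is at most $6/c+1/n\le7/c$.

**Step 3: passing to the sample.** The set of correctly classified examples is determined by thresholding $n(c-1)$ linear forms in $cd$ variables. It therefore takes at most $(nc)^{cd}$ values.

By symmetrization, the largest excess of training accuracy over true accuracy has expectation at most $2\sqrt{2cd\log(nc)/n}$. This is $o(1/c)$, since $d\le2c^2$ and $n=c^b\ge c^6$. The largest excess is nonnegative, as $\mathbf w=0$ shows. By Markov's inequality, with probability at least $0.99$ all training accuracies are at most $8/c$.

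On this event, apply Lemma A.1 with $V=\{0\}$, $\delta=1$ and $s=8n/c$. It gives $\mathfrak R_S\le C\mathcal L^{3/2}\Lambda/\sqrt{cn}$. $\blacksquare$

### B.3 Proof of Theorem 4(a)

Let $s$ be an exact cover of size $k$. Define $z\in\mathbb R^D$ by

$$z_l=\langle s,x^l\rangle=y_l+M\sum_{i\in T\cap\operatorname{supp}s}\hat g'_{l,i}.$$

Call an example *clean* if $T\cap\operatorname{supp}s=\emptyset$. This has probability $\theta$, and on clean examples $z=y$.

**A family of classifiers.** Reserve any $4D+2$ labels. For each $J\subseteq\{1,\dots,F\}$, define $\mathbf w^J$ through its scores as follows. An unreserved label $j$ has score

$$2\langle j,z\rangle-\|j\|^2=\|z\|^2-\|z-j\|^2.$$

Each of the following $2D+1$ scores is given to two reserved labels:

$$4DN(z_l-N)\quad(l\le D),\qquad-4DNz_l\quad(l\le D),\qquad DN^2\,\mathbf 1_{\{\iota\notin J\}}.$$

All these scores are linear in $x$, because $x$ has a constant coordinate. The two weight vectors for the last score have norm at most $2DN^2\sqrt F$. Every other weight vector has norm at most $6MN^2\cdot8DN^2\le N^{b+9}$. Since $c^{1/p}\le\sqrt F$,

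$$\|\mathbf w^J\|_{2,p}\le c^{1/p}N^{b+9}+4DN^2\sqrt F\le\Lambda .$$

Call an example *useful* if it is clean and its label is unreserved. This has probability $\theta'\ge1/(3N)$, independently of the tag. We consider three kinds of examples.

1. On a useful example, the true label has score $\|y\|^2\in[1,DN^2]$. Its margin is at least $1$ if $\iota\in J$, and at most $0$ otherwise.
2. A reserved label never has positive margin, since another label has the same score.
3. Consider an example that is not clean. If $\|z\|_\infty\ge2N$, some reserved score is at least $2DN\|z\|_\infty$, which exceeds every unreserved score. A positive margin thus requires $\|z\|_\infty<2N$. With $g$ in place of $\hat g$, and given $y$ and $T$, the $z_l$ are independent Gaussians with standard deviation at least $M$. By (5), the event has conditional probability at most $(2N/M)^D+1/n\le2/n$.

Taking all tags in $J$ gives $P(\rho_{\mathbf w^J}\ge1)\ge\theta'\ge c^{-\varepsilon}$. For every $J$ we also have

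$$P(\rho_{\mathbf w^J}>0)\le\theta'|J|/F+2/n.\tag{7}$$

Let $n_\iota$ count the useful examples in $S$ with tag $\iota$. It is binomial with mean $\mu=n\theta'/F\ge c^4/(3N)$.

**The Rademacher complexity.** With probability at least $1-Fe^{-\mu/8}$, all $n_\iota$ are at least $\mu/2$. Keep only the useful examples, and let $J$ consist of the tags whose sum of signs is positive. Monotonicity of $\mathfrak r$ and Khintchine's inequality give

$$n\mathfrak R_S\ge\sum_\iota\sqrt{n_\iota/8}\ge\tfrac14\sqrt{\theta'Fn}.$$

**The generalization gap.** Take $J=\{\iota:n_\iota>\mu\}$ and put $Z=\sum_\iota(n_\iota-\mu)_+$. By (7),

$$\Delta_P(S)\ge\frac1n\sum_i\psi(\rho_{\mathbf w^J}(x_i,y_i))-P(\rho_{\mathbf w^J}>0)\ge\frac{Z-2}n .$$

The variable $X=n_\iota-\mu$ has variance $v\ge\mu/2\ge1$ and fourth moment at most $3v^2+v\le4v^2$. Hölder's inequality gives $\mathbb E|X|\ge\sqrt v/2$, so $\mathbb EX_+\ge\sqrt\mu/6$. Hence $\mathbb EZ\ge\sqrt{\theta'Fn}/6$.

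Changing one example changes $Z$ by at most $1$. So $\operatorname{Var}Z\le n$ by the Efron–Stein inequality. Since $\theta'F\to\infty$, Chebyshev's inequality gives $Z-2\ge\sqrt{\theta'Fn}/13$ with probability tending to $1$.

For large $N$, with probability at least $0.99$, both $\mathfrak R_S$ and $\Delta_P(S)$ are therefore at least

$$\frac1{13}\sqrt{\frac{\theta'F}n}\ \ge\ \frac{\sqrt F}{N\sqrt n}\ =\ N^{-b-11}\frac\Lambda{\sqrt n}\ \ge\ c^{-\varepsilon}\frac\Lambda{\sqrt n}.\qquad\blacksquare$$

### B.4 Proofs of Corollaries 5 and 7

On the instances of Theorem 4 we have $\mathcal L=O(\log c)$ and $\Lambda\ge\sqrt c$. The latter gives $n^{-1/2}\le\Lambda/\sqrt{cn}$. Consider the test that draws $S$, computes $B$, and answers "satisfiable" when $B\ge c^{-\varepsilon}\Lambda/\sqrt n$.

For Corollary 5, take $\varepsilon=\eta/8$. Since $\Lambda\le c^{1/p+\varepsilon}$, either ratio in the statement is $O(c^{1/2-3\varepsilon}\mathcal L^a)$. In case (b), with probability at least $0.89$,

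$$B=O(c^{-3\varepsilon}\mathcal L^{a+3/2})\,\frac\Lambda{\sqrt n},$$

which is below the threshold for large $c$. In case (a), $B\ge\mathfrak R_S$ reaches the threshold with probability at least $0.89$. The test would thus put satisfiability in BPP.

For Corollary 7, validity and the lower bound on $\Delta_P(S)$ show that the test accepts every satisfiable formula with probability at least $0.89$. Suppose it accepted all but finitely many unsatisfiable formulas with probability less than $0.8$. Repetition would then put satisfiability in BPP.

Hence infinitely many unsatisfiable formulas are accepted with probability at least $0.8$. For these, acceptance and the conclusion of Theorem 4(b) hold together with probability at least $0.79$. $\blacksquare$

## C Proof of Theorem 10

In each round of Test$(t)$ we have $\sqrt n\le t<m\le n$. Therefore $1\le h<m$.

**Number of steps.** Consider the potential $\sum_{i\in I}\log(1+\|z_i\|^2)$. It is nonnegative and starts each round at no more than $m\log(1+\Lambda^2)\le2m\mathcal L$.

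An update lowers $\|z_i\|^2$ by $\frac34\langle v,z_i\rangle^2$. It therefore lowers the potential by at least $\frac34v^\top\Sigma v\ge\frac34\tau$. A round thus has at most $3h\mathcal L$ updates. There are $O(\mathcal L)$ rounds, since each completed round at least halves $|I|$.

The matrix $\Sigma$ is rational whenever $A$ is. Because of the factor $2$ in step 2, we may take $v$ proportional to a rounding of a top eigenvector with $O(\log(2d))$ bits per coordinate. Then $A$ stays rational with polynomial bit length, and the algorithm runs in polynomial time.

**Acceptance gives an upper bound.** Let $V$ be the span of the vectors $v$ used in one round. Then $\dim V\le3h\mathcal L$. The matrix $A$ preserves $V$ and is the identity on $V^\perp$. So for $i\in I'$,

$$\operatorname{dist}(x_i,V)\le\|Ax_i\|\le\sqrt h/\Lambda .$$

Lemma A.1 with $s=m$ gives $\mathfrak r(I')\le C\mathcal L^2\sqrt{cmh}=C\mathcal L^2\sqrt c\,t$. The examples left at the end contribute at most $t$. By subadditivity,

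$$\text{Test}(t)\text{ accepts}\quad\Longrightarrow\quad n\mathfrak R_S\le C\sqrt c\,\mathcal L^3\,t.\tag{8}$$

**Rejection gives a lower bound.** At rejection we have $\|\Sigma\|\le2\tau$, $\|A\|\le1$ and $\sum_{i\in I}\|u_i\|^2\ge m/4$. Choose a label $j$ such that $I_j=\{i\in I:y_i=j\}$ satisfies $\sum_{i\in I_j}\|u_i\|^2\ge m/(4c)$.

With independent standard Gaussians $g_i$, put

$$L=1+4\sqrt{\log(40cn)},\qquad\xi=\sum_{i\in I_j}g_iu_i,\qquad w=\frac{\Lambda}{L\sqrt m}A^\top\xi .$$

Give class $j$ the weight vector $w$ and all other classes the zero vector. The margin of an example $i\in I_j$ is then

$$\langle w,x_i\rangle=\frac{\kappa_iG_i}L,\qquad\text{where }\ \kappa_i=\sqrt{1+\|z_i\|^2}\ge1,\quad G_i=\frac{\langle\xi,u_i\rangle}{\sqrt\tau}.$$

The centered Gaussian $G_i$ has variance at most $2$. Its covariance with $g_i$ is $\|u_i\|^2/\sqrt\tau$. If $u_i\ne0$, then

$$\Pr(0<G_i<L/\kappa_i)\ge\Pr(0<G_i<1/\kappa_i)\ge\frac1{5\kappa_i}.$$

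Gaussian integration by parts now gives

$$\mathbb E\,g_i\,\psi(\kappa_iG_i/L)=\frac{\|u_i\|^2}{\sqrt\tau}\cdot\frac{\kappa_i}L\,\Pr(0<G_i<L/\kappa_i)\ge\frac{\|u_i\|^2}{5L\sqrt\tau}.$$

This bound is trivial if $u_i=0$. Since $m/\sqrt\tau=t$, the sum over $I_j$ is at least $t/(20cL)$.

The classifier belongs to $H_{p,\Lambda}$ unless $\|\xi\|>L\sqrt m$. By Gaussian concentration, that event has probability at most $e^{-(L-1)^2/2}=(40cn)^{-8}$. Replace $w$ by zero on it. By Cauchy–Schwarz, this changes the expected sum by at most $n(40cn)^{-4}\le t/(40cL)$. Therefore

$$\mathbb E_g\sup_{\mathbf w\in H_{p,\Lambda}}\sum_{i\in I_j}g_i\,\psi(\rho_{\mathbf w}(x_i,y_i))\ge\frac t{40cL}.$$

By the contraction principle, the left side is at most $\mathbb E\max_i|g_i|\cdot\mathfrak r(I_j)\le\sqrt{2\log(2n)}\,n\mathfrak R_S$. Hence

$$\text{Test}(t)\text{ rejects}\quad\Longrightarrow\quad t\le Cc\,\mathcal L\,n\mathfrak R_S.\tag{9}$$

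**Conclusion.** For the selected $t$, (8) gives $B\ge\mathfrak R_S$. Either $t<2\sqrt n$ or Test$(t/2)$ rejects. By (9), $t\le2\sqrt n+Cc\,\mathcal L\,n\mathfrak R_S$ in both cases. Substituting this into the definition of $B$ gives

$$B\le C\,c^{3/2}\mathcal L^4\,(\mathfrak R_S+n^{-1/2}).\qquad\blacksquare$$
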